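# Scheduling Servers under Deadlines: A Cut Condition Determines the Reward–Delay Trade-off of Every Instance

Claude

*Autonomous unpublished manuscript*

We study how long jobs must wait if a multi-class, multi-server system is to realize prescribed rates of job-server assignments, such as those of the fluid oracle used in regret analysis. To every fluid allocation $y$ we associate an explicit cut ratio $K(y)$. We prove that any schedule realizing $y$ needs a deadline of at least $K(y)/104$, even if it knows all future arrivals. Conversely, if $K(y)\le K$, an online algorithm realizes $y$ up to error $\delta$ with deadline $O(K\log^5(2K/\delta))$. The constants do not depend on the number of classes, their arrival rates, or the load. Consequently, one linear program gives the optimal reward–delay trade-off of every instance, up to a polylogarithmic factor in the deadline. Unknown bilinear rewards can be learned along this trade-off with regret independent of the number of classes. We also evaluate the program for rank-one rewards and for matching in an arbitrary metric space.

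**Key words:** Scheduling, queueing systems, dynamic matching, reward–delay trade-off, achievable region, bilinear rewards

## 1. Introduction

A scheduler in a computing cluster or a labor platform can earn more by holding a job until a suitable server becomes available. If jobs may wait indefinitely, the best long-run reward is the value of a transportation problem. Its solution, the fluid allocation, specifies how often each job class should be assigned to each server class. It does not specify how much waiting these assignments require.

Kim and Vojnović (2021) use this allocation as an oracle for scheduling with unknown bilinear rewards. With $I$ equally loaded job classes, feature dimension $d$, horizon $T$ and control parameter $V$, their algorithm has regret $\tilde O(V+IT/V+d^2\sqrt T)$ and mean queue length $O(V)$. Features remove the number of classes from the learning term but not from the queueing term. The bound is therefore vacuous when almost every job has its own feature vector. It also does not distinguish instances that need long queues from instances that do not.

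We address the underlying question: *which fluid allocations can be realized with a given delay?* Let $\lambda_i$ and $\mu_j$ be the arrival rates of job class $i$ and server class $j$, and let $y_{i,j}$ be the desired assignment rates. Up to logarithmic factors, the deadline needed to realize $y$ is

$$
K(y)=\max_{i,X,Y}\ \frac{y(i,Y)/\lambda_i}{\lambda(X)+\mu(Y)-2y(X,Y)}, \tag{1}
$$

where $i$ is a job class, $X$ is a set of job classes, and $Y$ is a set of server classes. The denominator is the rate of arrivals in $X\cup Y$ that are not matched inside $X\cup Y$.

### 1.1. Our contributions

Our main result is that (1) gives both a necessary and a sufficient deadline (Theorems 1–3). Necessity holds for schedules that know the future and may also keep servers waiting. Sufficiency is proved by an online algorithm in which servers never wait. The two bounds differ by a factor polylogarithmic in the deadline and the inverse error. This factor involves no other system parameter.

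Rewards play no role in the characterization, and the condition $K(y)\le K$ is linear in $y$. Adding it to the oracle problem thus gives the reward–delay trade-off for every reward matrix and all arrival rates. In particular, an online policy earns the reward of the best clairvoyant schedule, up to $\delta$, if its deadline is longer by a polylogarithmic factor.

For unknown bilinear rewards and known arrival rates, we attain the value of this program with deadline $\tilde O(K)$ and regret $\tilde O(d^2\sqrt T+d^2K)$ (Theorem 4).

Finally, we evaluate the program in two settings. For rank-one rewards, the loss is an integral of increments of the two quantile functions (Theorem 5). For balanced matching in a metric space, it is the length per point of a minimum spanning tree on $K$ random points (Theorem 6).

### 1.2. Related work

The drift-plus-penalty method gives loss $O(1/V)$ with queue length $O(V)$ (Neely 2010), and sharper trade-offs hold under conditions on the dual problem (Huang and Neely 2011). Hsu et al. (2022) and Kim and Vojnović (2021) combine such control with learning. In dynamic matching, Kerimov et al. (2024, 2025) express performance through the general position gap of the fluid problem, and Comte et al. (2021) study the matching rates attainable by stable policies. These results concern a fixed finite system, and their bounds depend on its size or on its gap. Our bounds are two-sided and uniform over systems.

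The closest work with many classes is Kanoria (2021). For uniform supply and demand on a cube and $m$ waiting units, he obtains matching cost of order $m^{-1/d}$, with logarithmic corrections when $d=1$. Tsitsiklis and Xu (2017) obtain small delays on expander compatibility graphs. We need no assumption of geometry or expansion.

With a fixed deadline or with abandonment, constant-factor reward guarantees are given by Ashlagi et al. (2019), Aouad and Sarıtaç (2022), and Arnosti et al. (2026). Yan and Varma (2026) prove hardness results for impatient agents. A constant-factor guarantee does not resolve a loss that vanishes as the deadline grows. Our approximation factor applies to the deadline instead.

Several ingredients come from earlier work. The lower bound is a workload argument of the kind used by Harrison and López (1999) and Bušić and Meyn (2015). The constraints with $X=\emptyset$ are those of capacity-constrained transport (Korman and McCann 2015). Keeping a reserve at each scale is an idea of Kanoria (2021). To construct scales without a geometry, we use the duality between congestion and length (Räcke 2008), a clustering step from Charikar et al. (2002), and moat packing (Goemans and Williamson 1995). Rescaling assignment probabilities to keep them martingales is used in online rounding, notably by Blikstad et al. (2024).

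### 1.3. Organization of the paper

Section 2 defines the model. Section 3 describes the algorithm and states its guarantees. Section 4 derives the explicit trade-offs, and Section 5 lists what remains open. The longer proofs are in the Appendix.

## 2. Problem formulation

Let $\mathcal I$ and $\mathcal J$ be disjoint finite sets of $I$ job classes and $J$ server classes. At each step $t=0,1,\dots$, independently of other steps, there is at most one arrival. It is a job of class $i$ with probability $\lambda_i>0$, or a server of class $j$ with probability $\mu_j>0$. A server can serve one job. Assigning a class-$i$ job to a class-$j$ server has mean reward $r_{i,j}\in[-1,1]$.

This is the uniformization of a continuous-time version of the model of Kim and Vojnović, with identical exponential service times. A server arrival represents a potential service completion, and the job assigned to it is the one that the server was working on. As in their model, several servers may work on the same job. We also allow jobs to be dropped, since no hard deadline can be met otherwise.

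An *online policy with deadline $D$* knows the arrival rates and the past. It immediately assigns each arriving server to a job that arrived in the preceding $D$ steps, or leaves the server unused. Its queue length is therefore at most $D$. A *clairvoyant schedule with deadline $D$* is any matching of jobs to servers, possibly depending on the entire arrival sequence, in which matched arrival times differ by at most $D$.

Let $N_{i,j}(t)$ count the matched pairs of classes $(i,j)$ whose members both arrive before step $t$. A schedule *realizes* $y$ if $y$ is a limit point of $\mathbb E[N(t)]/t$.

An *allocation* is a nonnegative matrix $y=(y_{i,j})$ such that

$$
y_{i,0}:=\lambda_i-\sum_{j\in\mathcal J}y_{i,j}\ge0,\qquad y_{0,j}:=\mu_j-\sum_{i\in\mathcal I}y_{i,j}\ge0 .
$$

Its *graph* has vertex set $\mathcal I\cup\mathcal J\cup\{0\}$ and an edge $(i,j)$ of weight $y_{i,j}$ whenever this weight is positive. This includes the edges $(i,0)$ and $(0,j)$. Set arguments denote sums. For $X\subseteq\mathcal I$ and $Y\subseteq\mathcal J$, the total weight of the edges leaving $X\cup Y$ is

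$$
\operatorname{cut}(X,Y)=\lambda(X)+\mu(Y)-2y(X,Y).
$$

The quantity $K(y)\in[0,\infty]$ in (1) is the least $K$ such that

$$
y(i,Y)\le K\lambda_i\operatorname{cut}(X,Y)\quad\text{for all } i\in\mathcal I,\ X\subseteq\mathcal I,\ Y\subseteq\mathcal J. \tag{2}
$$

Taking $X=\emptyset$ and $Y=\{j\}$ gives

$$
f_{i,j}:=\frac{y_{i,j}}{\lambda_i\mu_j}\le K. \tag{3}
$$

For example, suppose that $\lambda(\mathcal I)<\mu(\mathcal J)$ and every job class is spread over all servers in proportion to $\mu$. Then $K(y)=1/(\mu(\mathcal J)-\lambda(\mathcal I))$, however many classes there are. For $n$ dedicated job-server pairs with $\mu_j=1/(2n)$ and load $1-\epsilon\ge1/2$, we have $K(y)=\Theta(n/\epsilon)$. Splitting each job class equally between two neighboring servers on a ring reduces this to $\Theta(n+1/\epsilon)$.

Define

$$
\mathrm{LP}(K)=\max\Big\{\sum_{i\in\mathcal I,\,j\in\mathcal J}r_{i,j}y_{i,j}:\ y\text{ is an allocation satisfying (2)}\Big\}. \tag{4}
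$$

For fixed $i$, finding a violated constraint in (2) is a minimum-cut problem, so (4) is solvable in polynomial time. The fluid oracle value $\mathrm{OPT}$ is the maximum without (2). We write $\mathrm{ON}(D)$ and $\mathrm{OFF}(D)$ for the suprema of the objective over allocations realized with deadline $D$ by online policies and by clairvoyant schedules, respectively.

**Additional notation.** For $\phi:\mathcal J\to\mathbb R$, let $\langle\phi\rangle=\sum_j\mu_j\phi(j)$. Products and inequalities of such functions are pointwise. Projection onto an interval is denoted by $\Pi$. All constants are absolute, and we have not optimized them.

## 3. Algorithm and performance guarantees

### 3.1. Algorithm

Fix an integer $K\ge1$, an allocation $y$ satisfying (2), and an integer horizon $H\ge2$.

Each waiting job $a$ has a *profile* $g_a:\mathcal J\to\mathbb R_+$. The number $\mu_jg_a(j)$ is the planned probability that class $j$ eventually serves the job. An additional profile $g_0$ records planned idleness. The total $W=g_0+\sum_ag_a$ is the backlog of each server class, measured in time steps.

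The algorithm keeps $W$ nearly constant by tilting the profiles of new jobs. It splits the fluctuations of $W$ into scales and corrects each scale at its own speed. The following lemma supplies the scales and the corrections.

**Lemma 1.** *For every integer $k$ with $0\le k\le\kappa:=\lfloor\log_2K\rfloor$, there are linear maps $M_k$ and $F_k$ on $\mathbb R^{\mathcal J}$ with the following properties.*

*(a) We have $(M_kz)(j)=\sum_{j'}M_k(j,j')z(j')\mu_{j'}$ for a symmetric kernel with $0\le M_k(j,j')\le2^k$ and $M_k1\le1$. Moreover, $M_0=0$.*

*(b) The array $F_kz$ is indexed by the edges of the graph of $y$, and $\|F_kz\|_\infty\le100K2^{-k}\|z\|_\infty$.*

*(c) For all $i\in\mathcal I$ and $j\in\mathcal J$,*

$$
\sum_{j'\in\mathcal J\cup\{0\}}y_{i,j'}(F_kz)_{i,j'}=0,\qquad \sum_{i'\in\mathcal I\cup\{0\}}y_{i',j}(F_kz)_{i',j}=\mu_j\,(z-M_kz)(j).
$$

*Proof.* See Appendix B. □

We set $F_kz=0$ on non-edges. The conditions of the lemma form a linear program of polynomial size in the entries of $M_k$ and $F_k$. Let $S_k=M_{k+1}\cdots M_\kappa$, with $S_\kappa=\mathrm{Id}$, and set

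$$
L=\lceil\log_2(2KH)\rceil,\quad b=10^6KL^2,\quad m=640L^2b,\quad A=40Lm,\quad \epsilon=\frac1{160L},\quad \eta_k=\frac{2^k}{200KLb}.
$$

**Algorithm 1** (Scheduling with profiles)

Start with no jobs, $g_0\equiv m$, and $z_0=\dots=z_\kappa=0$ in $\mathbb R^{\mathcal J}$. At each step $t=0,\dots,H-1$:

1. From the current state compute
$$\bar z_k=\Pi_{[-b,b]}(z_k),\qquad c=\sum_k\eta_kF_k\bar z_k,$$
$$x=1/\Pi_{[(1-\epsilon)m,(1+\epsilon)m]}(W),\qquad x'=\min\{x,1/W\},\qquad p_a=\langle g_ax'\rangle .$$
2. If a server of class $j$ arrives, assign it to job $a$ with probability $g_a(j)x'(j)$. With the remaining probability, leave it unused.
3. Drop the job that arrived at step $t-A$, if it is still present. For every remaining job, set $g_a\leftarrow g_a(1-x)/(1-p_a)$.
4. If a job of class $i$ arrives, give it the profile $j\mapsto f_{i,j}(1-c_{i,j})$.
5. Set $g_0(j)\leftarrow g_0(j)(1-x(j))+y_{0,j}(1-c_{0,j})/\mu_j$ for all $j$.
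6. Let $\xi$ be the new value of $W$ minus its conditional expectation at the start of the step. For each $k$, set $z_k\leftarrow z_k-\eta_k\bar z_k+S_k\xi$.

The algorithm is online and has deadline $A=O(KL^5)$. It uses only pairs with $y_{i,j}>0$. Each step takes a number of arithmetic operations polynomial in $I$, $J$ and $A$.

### 3.2. Reward and delay analysis

We begin with the necessary condition.

**Theorem 1.** *If a clairvoyant schedule with deadline $D\ge1$ realizes $y$, then $K(y)\le104D$.*

*Proof.* See Appendix A. □

The next theorem shows that Algorithm 1 follows $y$ with a total error of order $m=O(KL^4)$ over the whole horizon. Its second part is needed only for learning.

**Theorem 2.** *Under Algorithm 1, for every $t\le H$,*

$$
\sum_{i\in\mathcal I,\,j\in\mathcal J}\big|\mathbb E[N_{i,j}(t)]-t\,y_{i,j}\big|\le4m. \tag{5}
$$

*For every stopping time $\sigma\le H$ and every $\phi\in[0,1]^{\mathcal I\times\mathcal J}$,*

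$$
\mathbb E\Big[\sum_{i,j}\phi_{i,j}N_{i,j}(\sigma)\Big]\ge\frac{\mathbb E[\sigma]}2\sum_{i,j}\phi_{i,j}y_{i,j}-3m. \tag{6}
$$

*Proof.* See Appendix C. □

Together, these theorems give the main result.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every system, all integers $K,D\ge1$, and every $\delta\in(0,1)$.*

*(a) If $K(y)\le K$, an online policy with deadline $CK\log^5(2K/\delta)$ realizes an allocation within $\ell_1$-distance $\delta$ of $y$.*

*(b) For every reward matrix,*

$$
\mathrm{ON}(D)\le\mathrm{OFF}(D)\le\mathrm{LP}(104D)\le\mathrm{ON}\big(CD\log^5(2D/\delta)\big)+\delta .
$$

*Proof.* Restart Algorithm 1 every $H=\lceil C'(K/\delta)^2\rceil$ steps, dropping the waiting jobs. By (5), the realized allocation is within $4m/H$ of $y$. This is at most $\delta$ if the absolute constant $C'$ is large enough, and $L=O(\log(2K/\delta))$. This proves (a). In (b), the first inequality is immediate, the second is Theorem 1, and the third is (a) applied to a maximizer of (4). □

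Some logarithmic factor is unavoidable. Take one class on each side, with $\lambda=y=1/4$ and $\mu=1/2$, so that $K(y)=4$. A job has no server within $D$ steps with probability $4^{-D}$. Error $\delta$ thus requires $D=\Omega(\log(1/\delta))$.

### 3.3. Extension to unknown bilinear rewards

Let $r_{i,j}=u_i^\top\Theta v_j$, where the features $u_i,v_j\in\mathbb R^d$ are known and $\Theta$ is unknown. Assume that $\|u_i\|_2\|v_j\|_2\le1$ and $\|\Theta\|_F\le1$. Each assignment reveals its mean reward plus independent, centered, 1-sub-Gaussian noise.

**Theorem 4.** *For all integers $K\ge1$ and $T\ge2$, there is an online policy with deadline $O(K\log^5(KT))$ whose expected reward over $T$ steps is at least*

$$
T\cdot\mathrm{LP}(K)-O\big(d^2\sqrt T\log T+d^2K\log^6(KT)\big).
$$

*Proof.* See Appendix D. □

The regret against the fluid oracle is therefore at most

$$
T(\mathrm{OPT}-\mathrm{LP}(K))+\tilde O(d^2\sqrt T+d^2K).
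$$

By Theorem 1, every schedule with deadline at most $K/104$ incurs the first term in the long run, even if it knows $\Theta$ and the future.

Two familiar regimes are special cases. First, $\mathrm{OPT}-\mathrm{LP}(K)\le J/K$ always. To see this, reduce the use of each server class by $1/K$, or to zero if it is smaller. Then $\operatorname{cut}(X,Y)\ge1/K$ whenever $y(i,Y)>0$, so (2) holds.

Second, suppose that the oracle problem has a nondegenerate optimal basic solution whose smallest basic variable is $\gamma$. Its graph is a spanning tree, so $K(y)\le1/\gamma$. For such a fixed instance, regret $\tilde O(\sqrt T)$ is attained with queues polylogarithmic in $T$.

## 4. Explicit trade-offs

**Rank-one rewards.** Let $r_{i,j}=u_iv_j$ with scalars $u_i,v_j\in[0,1]$. Lay out the job classes on $[0,\lambda(\mathcal I))$ as intervals of lengths $\lambda_i$, in decreasing order of $u_i$. Let $u(s)$ be the feature at position $s$, with $u(s)=0$ beyond the last interval. Define $v(s)$ in the same way, and put

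$$
\Psi(h)=\int_0^\infty\big(u(s)-u(s+h)\big)\big(v(s)-v(s+h)\big)\,ds .
$$

**Theorem 5.** *For all arrival rates and all $K\ge1$,*

$$
\tfrac12\Psi\big(1/(4K)\big)\le\mathrm{OPT}-\mathrm{LP}(K)\le\Psi(4/K).
$$

*Proof.* See Appendix E. □

A common jump of $u$ and $v$ gives a loss of order $1/K$, which is the drift-plus-penalty rate. For fine discretizations of Lipschitz functions, the loss is $O(1/K^2)$. If the jumps of $u$ are more than $4/K$ away from those of $v$, the loss is zero.

**Matching in a metric space.** Let $\rho$ be a metric on a finite set with a distinguished point $0$. Each other point $j$ is both a job class and a server class, with $\lambda_j=\mu_j$. A match costs the distance between its members, and an unmatched arrival costs its distance to $0$. Equivalently, $r_{i,j}=\rho(i,0)+\rho(j,0)-\rho(i,j)$, with $\rho$ scaled so that $r\le1$.

Draw $K$ independent points, each equal to $j$ with probability $\mu_j$ and to $0$ otherwise. Let $\mathrm{MST}_K$ be the expected length of a minimum spanning tree on these points and $0$.

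**Theorem 6.** *For every such system and every integer $K\ge1$,*

$$
\mathrm{OPT}-\mathrm{LP}(K)\ge\frac{\mathrm{MST}_K}{28K},\qquad \mathrm{OPT}-\mathrm{LP}(4K)\le\frac{3\,\mathrm{MST}_K}{K}.
$$

*Proof.* See Appendix F. □

On a fine uniform grid in a $d$-dimensional cube, $\mathrm{MST}_K/K$ has order $K^{-1/d}$. This is the exponent that Kanoria (2021) found in his closely related model. Theorem 6 also covers nonuniform, disconnected and non-Euclidean spaces.

## 5. Conclusion

The cut ratio (1) determines, up to logarithmic factors, the deadline needed to realize a fluid allocation. It reduces the reward–delay trade-off of any instance to a linear program, and it shows that knowing the future saves at most a polylogarithmic factor in delay.

Three questions remain. Our logarithmic exponent and constants are large, so Algorithm 1 would need refinement for practical use. Our policies use the arrival rates, which the policy of Kim and Vojnović does not require. Finally, we treat a common deadline and identical service requirements. We have not characterized class-dependent deadlines or mean holding costs.

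## Appendix

### A. Proof of Theorem 1

Put $B=2D$. A job can be matched only with an arrival in one of $B$ other steps. By independence of the steps,

$$
y_{i,j}\le B\lambda_i\mu_j. \tag{7}
$$

Fix $i$, $X$ and a nonempty $Y$. Write $s=\lambda(X)+\mu(Y)\le1$ and $\chi=\operatorname{cut}(X,Y)$. If $\chi>s/2$, then (7) gives $y(i,Y)/\lambda_i\le Bs\le2B\chi$, as required.

Suppose that $\chi\le s/2$. Then $s/4\le y(X,Y)\le Bs^2/4$, so $Bs\ge1$.

Divide time into windows of length $h$. In a window, let $Z$ be the number of arrivals in $X$ minus the number in $Y$. A pair matched inside $X\times Y$ contributes zero to $Z$ if both members lie in the window. If only one does, it lies in the first or last $D$ steps of the window, and these steps contain at most $Bs$ arrivals in $X\cup Y$ in expectation. All other contributions come from arrivals that are not matched inside $X\times Y$, which have long-run rate $\chi$. Averaging over windows, along the subsequence that realizes $y$, gives

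$$
\mathbb E|Z|\le h\chi+Bs. \tag{8}
$$

Since $|\lambda(X)-\mu(Y)|\le\chi$, we have $|\mathbb EZ|\le h\chi$. The variable $Z_0=Z-\mathbb EZ$ is a sum of $h$ independent centered terms, each bounded by $3/2$ and with variance $w\ge s-\chi^2\ge3s/4$.

Choose $h=\lceil25B^2s\rceil\le26B^2s$. Then $hw\ge18$, so $\mathbb EZ_0^4\le3(hw)^2+\frac94hw\le4(hw)^2$. Hölder's inequality gives

$$
\mathbb E|Z_0|\ge\frac{(\mathbb EZ_0^2)^{3/2}}{(\mathbb EZ_0^4)^{1/2}}\ge\frac{\sqrt{hw}}2\ge\frac25\sqrt{hs}\ge2Bs .
$$

With (8), this yields $2Bs\le2h\chi+Bs$, and hence $\chi\ge1/(52B)$. Therefore $y(i,Y)/\lambda_i\le1\le104D\chi$. □

### B. Proof of Lemma 1

The graph of $y$ is connected. Otherwise, a component not containing $0$ would contain an edge and have zero cut, contrary to (2).

**A functional form of the cut condition.** For a function $\phi\ge0$ on the vertices with $\phi(0)=0$, define

$$
\mathcal E(\phi)=\sum_{\text{edges }(i,j)}y_{i,j}|\phi(i)-\phi(j)| .
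$$

Integrating (2) over the level sets of $\phi$ gives $\sum_jy_{i,j}\phi(j)/\lambda_i\le K\mathcal E(\phi)$ for every $i\in\mathcal I$.

The *short walk* from $j\in\mathcal J$ first moves to $i\in\mathcal I\cup\{0\}$ with probability $y_{i,j}/\mu_j$. If $i\ne0$, it then moves to $j'\in\mathcal J\cup\{0\}$ with probability $y_{i,j'}/\lambda_i$. Its endpoint $j^*$ satisfies

$$
\mathbb E[\phi(j^*)]\le K\mathcal E(\phi). \tag{9}
$$

Given nonnegative edge lengths $\ell$, let $\bar\ell=\sum y_{i,j}\ell_{i,j}$, summed over all edges. Let $\omega(j)$ be the expected length of the short walk from $j$. When the starting points are weighted by $\mu$, each of its two moves uses an edge at rate at most the weight of that edge. Hence

$$
\langle\omega\rangle\le2\bar\ell. \tag{10}
$$

**Radii.** Fix $n=2^k\le K$ and lengths $\ell$, and let $\operatorname{dist}$ be the shortest-path pseudometric. Let $R(j)$ be the least radius at which the closed ball around $j$ contains $0$ or has $\mu$-mass at least $1/n$. We claim that

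$$
\langle R\rangle\le8e\,(K/n)\,\bar\ell. \tag{11}
$$

Make $n$ independent draws, each giving class $j$ with probability $\mu_j$ and nothing otherwise. For a draw $a$ that gives a class $j_a$, let $\rho_a$ be half the distance from $j_a$ to the nearest of $0$ and the classes given by the other draws. Define $\phi_a=(\rho_a-\operatorname{dist}(j_a,\cdot))^+$.

These functions are 1-Lipschitz, vanish at $0$, and have disjoint supports. Each edge therefore contributes to at most two of the $\mathcal E(\phi_a)$, so $\sum_a\mathcal E(\phi_a)\le2\bar\ell$. By (9),

$$
\rho_a=\phi_a(j_a)\le K\mathcal E(\phi_a)+\omega(j_a).
$$

Summing and using (10) gives $\mathbb E\sum_a\rho_a\le2(K+n)\bar\ell\le4K\bar\ell$.

The open ball of radius $R(j_a)$ around $j_a$ excludes $0$ and has mass less than $1/n$. Conditionally on $j_a$, it contains no other draw with probability at least $(1-1/n)^{n-1}\ge1/e$. Thus $\mathbb E\sum_a\rho_a\ge n\langle R\rangle/(2e)$, which proves (11).

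**Clustering.** Start with $0$ as the only center. Scan the server classes in increasing order of $R$, and make $j$ a center if its distance to every existing center exceeds $2R(j)$. Then assign each server class to a nearest center.

Class $j$ is within $2R(j)$ of its center. A center $o\ne0$ is more than $2R(o)$ away from all other centers, including $0$. Its cell thus contains every server class in the closed ball of radius $R(o)$, and has mass at least $1/n$.

Call a *configuration* a partition of $\mathcal J$ into cells, with a center for each cell and a simple path from each class to its center, such that every cell with a nonzero center has mass at least $1/n$. The *load* of an edge is the sum of $\mu_j$ over the paths that use it. For every $\ell$, we have found a configuration with

$$
\sum_{\text{edges}}\ell_{i,j}\operatorname{load}_{i,j}\le2\langle R\rangle\le50(K/n)\bar\ell .
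$$

There are finitely many configurations. By the minimax theorem, some distribution on them has $\mathbb E[\operatorname{load}_{i,j}]\le50(K/n)y_{i,j}$ for every edge.

**The maps.** For a configuration, let $Mz$ be the $\mu$-average of $z$ on each cell with a nonzero center, and zero elsewhere. Its kernel is symmetric and bounded by $n$, and $M1\le1$. If $n=1$, then $M=0$, because $\mu(\mathcal J)<1$.

Send the signed amount $\mu_j(z-Mz)(j)$ to each $j$ from its center, along its path. The total sent by each nonzero center is zero. The flow therefore has net inflow $\mu_j(z-Mz)(j)$ at each server class and is conserved at each job class. Its magnitude on an edge is at most $2\|z\|_\infty$ times the load.

Let $M_k$ be the average of $M$ over the distribution of configurations. Let $(F_kz)_{i,j}$ be the average flow from $i$ to $j$, divided by $y_{i,j}$. These maps satisfy (a)–(c). □

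### C. Proof of Theorem 2

#### C.1. Proof outline

The profile update makes the mean change of $W$ depend only on $W$ and the control, apart from expiring jobs. We use this to write $W-m$ as a sum over scales. At scale $k$, the noise has variance $O(2^k)$ per step and the restoring rate $\eta_k$ is proportional to $2^k$, so the same bound $b$ works at all scales. We avoid a union bound over server classes by tolerating a set of bad classes of very small mass.

#### C.2. Proof of the theorem

A subscript $t$ denotes a state variable at the start of step $t$, or a quantity computed during that step. We write $\mathbb E_t$ for conditional expectation at the start of step $t$. Note that $L\ge2$, $\kappa+1\le L$ and $2KH\le e^L$.

**Deterministic bounds.** Lemma 1(b) gives $|c|\le1/2$, so all profiles are nonnegative and $g_0>0$. The assignment probabilities sum to at most $Wx'\le1$.

A new job has $\langle g_a\rangle\le1$ by the first identity in Lemma 1(c). Updates preserve this, since $\langle g_a(1-x)\rangle\le1-p_a$. It follows that $p_a\le1/((1-\epsilon)m)$. One update therefore multiplies a profile by at most

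$$
\frac{1-1/((1+\epsilon)m)}{1-1/((1-\epsilon)m)}\le1+\frac{4\epsilon}m .
$$

There are at most $A$ updates, and $4\epsilon A/m=1$. By (3), every job profile is thus at most $6K$.

The only part of $W_{t+1}$ not determined at the start of the step is the following term $\Delta_t$. If a job arrives, $\Delta_t$ is its profile. If a job $a$ that is not about to expire is served, $\Delta_t=-g_a(1-x)/(1-p_a)$. Otherwise $\Delta_t=0$. Hence $\xi_t=\Delta_t-\mathbb E_t\Delta_t$, and

$$
|\Delta_t|\le6K,\qquad\langle|\Delta_t|\rangle\le1,\qquad \mathbb E_t|\Delta_t|\le2+\sum_a\frac{p_a}{1-p_a}g_a\le2+\frac{2W_t}m. \tag{12}
$$

By Lemma 1(a), each $M_k$ is a positive contraction in both the supremum norm and $L^1(\mu)$. In particular, for all $t\le H$,

$$
|z_{k,t}|\le12KH,\qquad W_t\le m+8KH. \tag{13}
$$

**Decomposition of the backlog.** Job $a$ is served with probability $p_a$. If it is not about to expire, its next profile, taken to be zero if it is served, has conditional mean $g_a(1-x)$.

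Let $o_t=g_a(1-x_t)$ if a job $a$ that arrived at step $t-A$ is present at the start of step $t$, and let $o_t=0$ otherwise. The mean profile added by an arrival is at most $2$, and $x\ge1/(2m)$. Iterating the preceding observation gives

$$
\mathbb E[o_t(j)]\le2\big(1-1/(2m)\big)^A\le2e^{-20L}. \tag{14}
$$

By the second identity in Lemma 1(c), the new job and the addition to $g_0$ together have conditional mean $1-\sum_k\eta_k(\mathrm{Id}-M_k)\bar z_{k,t}$. Therefore

$$
W_{t+1}=W_t(1-x_t)-o_t+1-\sum_k\eta_k(\mathrm{Id}-M_k)\bar z_{k,t}+\xi_t .
$$

The sum $\sum_k(\mathrm{Id}-M_k)S_k$ telescopes to $\mathrm{Id}$, because $M_0=0$. Comparing with the update of $z_k$, we obtain

$$
W_t=m+\sum_k(\mathrm{Id}-M_k)z_{k,t}+\sum_{s<t}(1-W_sx_s-o_s). \tag{15}
$$

**Bad classes.** Call $j$ *bad at time $t$* if $\sum_{s<t}o_s(j)>1$, or if $|z_{k,s}(j)|>b$ for some $k$ and some $s\le t$. Let $\mathcal B_t$ be the set of bad classes. Let $\tau$ be the first time at which $\mu(\mathcal B_t)>\beta_0:=1/(12K^2H)$, or infinity if there is none.

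**Lemma 2.** *If $t<\tau$ and $j\notin\mathcal B_t$, then $|W_t(j)-m|\le\epsilon m$. If also $t<H$, then for every $k$,*

$$
|S_k\xi_t(j)|\le24\cdot2^k,\qquad\mathbb E_t\big[(S_k\xi_t(j))^2\big]\le96\cdot2^k .
$$

*Proof.* For $s\le t$, split $z_{k,s}$ into its restrictions to $\mathcal B_s$ and to the complement. By (13),

$$
|M_kz_{k,s}|\le b+2^k\cdot12KH\beta_0\le b+1 .
$$

Suppose that $W_{s'}(j)x_{s'}(j)=1$ for all $s'<s$. Then (15) gives

$$
|W_s(j)-m|\le L(2b+1)+1\le4Lb=\epsilon m,
$$

and so $W_s(j)x_s(j)=1$. Induction on $s$ proves the first claim.

For $k=\kappa$, this claim and (12) give $|\Delta_t(j)|\le12\cdot2^\kappa$ and $\mathbb E_t|\Delta_t(j)|\le6$.

For $k<\kappa$, we have $\|S_k\phi\|_\infty\le2^{k+1}\langle|\phi|\rangle$ and $2^{k+1}\le K$. Thus $|S_k\Delta_t|\le2^{k+1}$. Since $W_t\le2m$ outside $\mathcal B_t$,

$$
S_kW_t\le2m+K(m+8KH)\beta_0\le3m ,
$$

and (12) gives $\mathbb E_t|S_k\Delta_t|\le8$.

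In both cases, $|S_k\Delta_t(j)|\le12\cdot2^k$ and $\mathbb E_t|S_k\Delta_t(j)|\le8$. The remaining claims follow by centering. □

**Lemma 3.** *For every $j$, the event $\Omega_j=\{\tau\le H\}\cup\{j\in\mathcal B_H\}$ has probability at most $e^{-15L}$.*

*Proof.* Let $\tau_j$ be the minimum of $\tau$ and the first time that $j$ is bad. No truncation of $z_k(j)$ occurs before $\tau_j$. For $t\le\min\{\tau_j,H\}$, it follows that

$$
z_{k,t}(j)=\sum_{s<t}(1-\eta_k)^{t-1-s}\,\mathbf 1\{s<\tau_j\}\,S_k\xi_s(j).
$$

For fixed $t$, the right-hand side is a sum of martingale differences. By Lemma 2, they are bounded by $R=24K$, and their total conditional variance is at most $w=96\cdot2^k/\eta_k=19200KLb$. Freedman's (1975) inequality states that such a sum exceeds $b$ in absolute value with probability at most $2\exp(-b^2/(2w+2Rb/3))$. This is at most $2e^{-20L}$.

Sum over $k$ and $t$, and apply Markov's inequality with (14) to $\sum_s o_s(j)$. We get

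$$
\mathbb P[j\in\mathcal B_{\tau\wedge H}]\le q:=4HLe^{-20L}.
$$

Averaging over $j$ with weights $\mu_j$ and applying Markov's inequality again gives $\mathbb P[\tau\le H]\le q/\beta_0$. Hence

$$
\mathbb P[\Omega_j]\le2q/\beta_0=96K^2H^2Le^{-20L}\le e^{-15L}. \qquad\square
$$

Outside $\Omega_j$, we have $W(j)\le2m$, $x'(j)=x(j)$ and $\bar z_k(j)=z_k(j)$ throughout the horizon.

**Counting assignments.** Let $G_{i,t}$ be the sum of the profiles of the waiting class-$i$ jobs, and let $o_{i,t}$ be their contribution to $o_t$. An $(i,j)$ assignment occurs at step $t$ with conditional probability $\mu_jG_{i,t}(j)x'_t(j)$. Also,

$$
\mathbb E_t[G_{i,t+1}(j)]=G_{i,t}(j)(1-x_t(j))-o_{i,t}(j)+y_{i,j}(1-c_{i,j,t})/\mu_j .
$$

Summing up to a stopping time $\sigma\le H$ gives

$$
\mathbb E[N_{i,j}(\sigma)]=y_{i,j}\,\mathbb E\sum_{t<\sigma}(1-c_{i,j,t})-\mu_jE_{i,j}, \tag{16}
$$

where

$$
E_{i,j}=\mathbb E\Big[G_{i,\sigma}(j)+\sum_{t<\sigma}\Big(o_{i,t}(j)+G_{i,t}(j)\big(x_t(j)-x_t'(j)\big)\Big)\Big]\ge0 .
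$$

By (13), (14), Lemma 3 and $x\le2/m$,

$$
\sum_iE_{i,j}\le2m+2He^{-20L}+(m+8KH)(1+2H/m)e^{-15L}\le3m .
$$

Since $|c|\le1/2$ and $\mu(\mathcal J)\le1$, inequality (6) follows from (16).

For (5), it remains to show that $c$ has negligible mean at deterministic times. By (13) and Lemma 3, $|\mathbb E[z_{k,t}-\bar z_{k,t}]|\le q':=12KHe^{-15L}$. Because $\xi_t$ is centered,

$$
\mathbb Ez_{k,t+1}=(1-\eta_k)\mathbb Ez_{k,t}+\eta_k\mathbb E[z_{k,t}-\bar z_{k,t}] .
$$

By induction, $|\mathbb Ez_{k,t}|\le q'$, and so $|\mathbb E\bar z_{k,t}|\le2q'$. The linearity of $F_k$ and Lemma 1(b) give $|\mathbb Ec_{i,j,t}|\le q'/b\le1/H$. For deterministic $\sigma=t$, the total error in (16) is therefore at most $1+3m\le4m$. □

### D. Proof of Theorem 4

Let $w_{i,j}=\operatorname{vec}(u_iv_j^\top)$ and $\theta=\operatorname{vec}(\Theta)$. Let $\Lambda$ be the identity plus the sum of $ww^\top$ over past assignments, and let $\hat\theta$ be the corresponding ridge estimate. Put $\beta=1+\sqrt{(d^2+2)\log(1+T)}$. We use three facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10–12).

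1. With probability at least $1-1/T$, we have $\|\hat\theta-\theta\|_\Lambda\le\beta$ at all steps up to $T$.
2. We have $\sum\|w\|_{\Lambda^{-1}}^2\le2\log\det\Lambda_T\le2d^2\log(1+T)$. The sum is over assignments, with $\Lambda$ evaluated just before each one.
3. If $\Lambda'\succeq\Lambda$ and $\det\Lambda'\le2\det\Lambda$, then $\|w\|^2_{\Lambda^{-1}}\le2\|w\|^2_{\Lambda'^{-1}}$ for all $w$.

The policy adapts their rarely switching scheme and works in phases. At the start of a phase it computes

$$
\tilde r_{i,j}=\Pi_{[-1,1]}\big(w_{i,j}^\top\hat\theta+\beta\|w_{i,j}\|_{\Lambda^{-1}}\big),\qquad\phi_{i,j}=\min\{1,\beta\|w_{i,j}\|_{\Lambda^{-1}}\},
$$

and a maximizer $y$ of (4) for the rewards $\tilde r$. It then runs Algorithm 1 for $y$, with $H=T$, afresh in blocks of lengths $1,2,4,\dots$, truncated at time $T$. The phase ends with the block during which $\det\Lambda$ first exceeds twice its value at the start of the phase. There are $O(d^2\log T)$ phases, and hence at most $n_B=O(d^2\log^2T)$ blocks.

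On the event in fact 1, $0\le\tilde r-r\le2\phi$. Thus $\mathrm{LP}(K)-\sum r_{i,j}y_{i,j}\le2\sum\phi_{i,j}y_{i,j}$. Let $\Phi_t$ be the value of $\sum\phi_{i,j}y_{i,j}$ in the phase containing step $t$. The length of each block is known at its start, so (5) bounds the expected shortfall from $T\cdot\mathrm{LP}(K)$ by

$$
2\,\mathbb E\sum_{t<T}\Phi_t+2+4mn_B. \tag{17}
$$

Call a step *early* if, at its start, the determinant has not yet exceeded twice its value at the start of the phase. At least half of the steps of each phase are early. Within a block, the early steps form an initial segment whose length is a stopping time. The reward noise is independent of future arrivals, so (6) applies to this stopping time and gives

$$
\mathbb E\sum_{t<T}\Phi_t\le2\,\mathbb E\sum_{t\text{ early}}\Phi_t\le4\,\mathbb E\sum_{\text{early assignments }(i,j)}\phi_{i,j}+12mn_B .
$$

By facts 2 and 3 and the Cauchy–Schwarz inequality, the last sum is at most $2\beta d\sqrt{T\log(1+T)}$. Substituting into (17) proves the theorem. □

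### E. Proof of Theorem 5

For $\alpha,\alpha'\ge0$, let $X=\{i:u_i>\alpha\}$ and $Y=\{j:v_j>\alpha'\}$, and put $s=\lambda(X)$ and $t=\mu(Y)$. The reward of an allocation is $\iint y(X,Y)\,d\alpha\,d\alpha'$. Matching equal positions attains the upper bound $y(X,Y)=\min\{s,t\}$ for all thresholds at once. The loss of $y$ against $\mathrm{OPT}$ is therefore the integral of

$$
\Delta=\min\{s,t\}-y(X,Y).
$$

By Fubini's theorem, $\Psi(h)$ is the integral of $\psi_h=\min\{s,t,(h-|s-t|)^+\}$. It suffices to compare $\Delta$ with $\psi_h$.

**Lower bound.** Let $y$ satisfy (2), let $h=1/(4K)$, and suppose that $\Delta<\psi_h/2$. Then $|s-t|<h$ and $y(X,Y)>\min\{s,t\}/2>0$.

If $s>2t$, then $s<2h$, and (3) gives $y(X,Y)\le Kst<t/2$, a contradiction.

Otherwise $y(X,Y)>s/4$, so $y(i,Y)>\lambda_i/4$ for some $i$. By (2),

$$
2\Delta+|s-t|=\operatorname{cut}(X,Y)>h,
$$

which again contradicts $\Delta<\psi_h/2$.

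**Upper bound.** Let $h=4/K$. Send job position $p\ge0$ to server position $|p+U|$, where $U$ is uniform on $[-h,h]$. Positions beyond the last class represent vertex $0$. This kernel is symmetric and has density at most $1/h$, so it defines an allocation. No position moves by more than $h$, which gives $\Delta\le\psi_h$.

To verify (2), take arbitrary $X$ and $Y$, viewed as unions of intervals, and put $q(p)=\mathbb P[|p+U|\in Y]$. Then $y(i,Y)/\lambda_i\le\sup q$, and

$$
\operatorname{cut}(X,Y)=\int_X(1-q)+\int_{\mathbb R_+\setminus X}q\ \ge\int_0^\infty\min\{q,1-q\}.
$$

If $\sup q\le1/2$, the last integral equals $\mu(Y)$, which is at least $h\sup q$. Otherwise $q$ takes the value $1/2$, since it is continuous and eventually zero. As $q$ is $1/(2h)$-Lipschitz, the integral is then at least $h/4$. In both cases $\sup q\le(4/h)\operatorname{cut}(X,Y)$. □

### F. Proof of Theorem 6

Give edge $(i,j)$ the length $\rho(i,j)$. The loss of an allocation against $\mathrm{OPT}$ is then the quantity $\bar\ell$ of Appendix B.

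**Lower bound.** Let $y$ satisfy (2), and fix the sample of $K$ points. For $t\in\{2^l:l\in\mathbb Z\}$, join two points of the sample, including $0$, when their distance is at most $4t$. Let $n_t$ be the number of components that do not contain $0$.

The length of a minimum spanning tree is the integral, over distance thresholds, of the number of components minus one. It is therefore at most $4\sum_ttn_t$.

Let $\psi_t(a)$ be the length of $[t,2t]\cap[a,\infty)$. For each component $S$ counted by $n_t$, put $\phi_{t,S}(x)=\psi_t(\rho(x,S))$. This function vanishes at $0$. We claim that

$$
\sum_{t,S}|\phi_{t,S}(x)-\phi_{t,S}(x')|\le3\rho(x,x'). \tag{18}
$$

Choose nearest points to $x$ and $x'$ among the sample and $0$, at distances $a$ and $a'$. Then $\phi_{t,S}(x)$ equals $\psi_t(a)$ if the point chosen for $x$ lies in $S$, and equals zero otherwise.

The scales at which the two chosen points share a component contribute at most $\sum_t|\psi_t(a)-\psi_t(a')|=|a-a'|\le\rho(x,x')$. At any other scale, $4t<a+a'+\rho(x,x')$, and hence $2t<\min\{a,a'\}+\rho(x,x')$. Over these scales, the sums of $\psi_t(a)$ and of $\psi_t(a')$ are each at most $\rho(x,x')$. This proves (18), and so $\sum_{t,S}\mathcal E(\phi_{t,S})\le3\bar\ell$.

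For each pair $(t,S)$, start a short walk at one sample point of $S$. If its length is at most $t$, then $\phi_{t,S}$ equals $t$ at its endpoint. By (9),

$$
t\le K\mathcal E(\phi_{t,S})+t\,\mathbb P[\text{the walk has length greater than }t].
$$

The powers of two below a given length sum to at most twice that length. Summing over $(t,S)$ thus gives

$$
\sum_ttn_t\le3K\bar\ell+2\sum_a\omega(j_a),
$$

where $j_a$ ranges over the nonzero sample points. Taking expectations and using (10), we obtain $\mathrm{MST}_K\le28K\bar\ell$.

**Upper bound.** Order the sample as $Z_1,\dots,Z_K$ along a tour from $0$ whose length is at most twice that of a minimum spanning tree. Put $Z_l=0$ for all other integers $l$. Join a job at $Z_l$ to servers at $Z_{l+1}$ and $Z_{l+2}$. These edges form a two-sided infinite path, whose total length is at most three times that of the tour.

For $(i,j)\ne(0,0)$, let $y_{i,j}$ be the expected number of edges of this path from $i$ to $j$, divided by $2K$. Each sample point has two edges as a job and two as a server, so $y$ is an allocation. Its loss is at most $3\,\mathrm{MST}_K/K$.

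Edges between nonzero classes correspond to distinct ordered pairs of different draws. Hence $y(i,Y)/\lambda_i\le\min\{1,K\mu(Y)\}$. If the sample meets $Y$, at least one edge of the path leaves $X\cup Y$. Therefore

$$
\operatorname{cut}(X,Y)\ge\frac{1-(1-\mu(Y))^K}{2K}\ge\frac{\min\{1,K\mu(Y)\}}{4K},
$$

and $K(y)\le4K$. □
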